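# Exact Semidefinite Representation of Convex SIP Problems with Quartic Constraints on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex problems of Semi-Infinite Programming (SIP) in which the constraint function $f(x,t)$ is a polynomial and the index $t$ runs through a compact interval. We prove that the feasible set is a spectrahedral shadow whenever $f$ has degree at most four in $x$. The number of variables and the degree in $t$ are arbitrary, and no Slater condition, compactness, curvature condition or sos-convexity is assumed. The same conclusion holds in every degree if the feasible set is compact and the second and fourth directional derivatives in $x$ never vanish together at an active point. In both cases one semidefinite system, independent of the solution, replaces the infinite system of constraints and gives an optimality criterion. The proof does not bound the size of this system.

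**Key words:** Semi-Infinite Programming (SIP), Semidefinite Programming (SDP), convex polynomial, spectrahedral shadow, optimality criterion, real closed field

## 1 Introduction

Kostyukova, Tchemisova and Yermalinskaya [11] test the optimality of a feasible point $x^0$ of a convex SIP problem on an interval by means of a finite problem $NLP(I_*(x^0))$. They prove that this problem is convex and, for analytic constraints, derive a criterion that does not need the Slater condition. The finite problem is built from the active points of $x^0$, so it becomes available only when a candidate solution is known. It is natural to ask whether one finite convex problem, fixed in advance, can replace the SIP problem. For polynomial data the natural candidate is an SDP problem with auxiliary variables.

The answer is known to be positive for constraints that are affine in $x$ [13]. By [9, 12] this extends to sos-convex constraints, which include the convex quadratic ones; see [8]. Degree four is the first degree at which that method fails: a convex quartic need not be sos-convex [1], and a convex quartic form need not even be a sum of squares [2, 14]. For general convex polynomial constraints, Guo and Sun [8] construct approximate representations. Certificates and hierarchies for the class of Jensen-type polynomials are studied in [7].

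The exact results of Helton and Nie [9, 10] and Scheiderer [17] concern compact sets with finitely many smooth boundary pieces, under curvature or sos-convexity conditions. The feasible set of a SIP problem generally has no such description where active points merge. Representability of the individual constraints is not sufficient either. If the index set is a square, even linear constraints can define a set with no semidefinite representation. This follows by duality from [15, Corollary 4.24].

We prove that the answer is positive for all convex constraints of degree at most four in $x$ on an interval. For compact feasible sets we also prove it in every degree under a fourth-order condition.

The main step is a certificate for the tangent inequalities of a convex polynomial. Its matrix depends *polynomially* on the point and is positive semidefinite there, although it need not be a sum of squares. In the SIP problem this matrix becomes a polynomial in one index variable, and such a matrix is always a sum of squares. We use tensor products of real closed fields, following the tensor evaluation of Scheiderer [16, 17]; a related method appears in [4]. The passage from certificates to a representation is the factorization argument of [6].

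Section 2 contains the statements. In section 3 we construct the certificate. In section 4 we deduce the representation and the optimality criterion and give an example. Section 5 records what remains open.

## 2 Semidefinite representation for SIP

### 2.1 The problem and the main theorem

Consider the problem

$$c(x)\longrightarrow\min,\qquad \text{s.t.}\quad f(x,t)\le 0,\quad t\in T=[t_*,t^*]. \tag{2.1}$$

Here $x\in\mathbb R^n$, the function $c$ is convex and differentiable, and $f$ is a polynomial in $(x,t)$ that is convex in $x$ on $\mathbb R^n$ for each $t\in T$. Let $X$ be the feasible set and let $T_a(x)=\{t\in T: f(x,t)=0\}$. For a symmetric multilinear form $\Phi$ we write $\Phi[w]=\Phi(w,\dots,w)$.

**Definition 2.1** *A spectrahedral shadow is an affine image of a set $\{w: A_0+\sum_i w_iA_i\succeq0\}$, where the $A_i$ are finitely many real symmetric matrices.*

The following assumption is used only in part (b) of the theorem.

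**Assumption 2.1** *The set $X$ is compact. For all $x\in X$, $t\in T_a(x)$ and $w\ne0$, at least one of the numbers $\nabla_x^2f(x,t)[w]$ and $\nabla_x^4f(x,t)[w]$ is nonzero.*

**Theorem 2.1** *The feasible set of problem (2.1) is a spectrahedral shadow in each of the following cases:*

*(a) $f$ has degree at most four in $x$;*

*(b) Assumption 2.1 holds.*

### 2.2 Polynomial certificates

We use the standard theory of real closed fields and Nash functions [3]. Let $R\supset\mathbb R$ be real closed. An element is *finite* if its absolute value is below some real number. It is *infinitesimal* if its absolute value is below every positive real number. A finite $a$ differs infinitesimally from a unique real number $\bar a$, its *standard part*. The symbols $O(a)$ and $o(a)$ denote finite and infinitesimal multiples of $a$. These terms apply entrywise to vectors, matrices and polynomials.

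Let $k$ be a field with $\mathbb R\subset k\subset R$. Let $F\in k[y]$ be convex on $R^n$, and let $z\in R^n$. Put

$$e=y-z,\qquad g(y)=F(y)-F(z)-\nabla F(z)'e,$$
$$H=\nabla^2F(z),\qquad K=\nabla^3F(z),\qquad q(e)=\tfrac1{24}\nabla^4F(z)[e].$$

We consider two situations, each with a domain $\mathcal Y$.

**(Q)** $\deg F\le4$, the form $q$ is finite, and $\bar q$ is positive definite. Here $\mathcal Y$ is the whole space.

**(L)** $F$ and $z$ are finite, and $\bar H[w]$ and $\bar q(w)$ do not both vanish for any real $w\neq0$. Here $\mathcal Y$ is a closed ball with real center and radius.

Let $\mathcal C\subset R[y]$ consist of the polynomials $b'Gb$ in which $b$ is a vector over $R[y]$ and $G$ is a symmetric matrix *over $k[y]$* with $G(y)\succeq0$ for all $y\in\mathcal Y(R)$. By expanding $b$ in monomials we can always make $b$ constant. The set $\mathcal C$ is a convex cone over $R$ and contains all squares.

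**Theorem 2.2** *In both situations (Q) and (L) we have $g\in\mathcal C$.*

The matrix $G$ may use the coefficients of $F$ but not the point $z$. In section 4, the field $k$ will contain only functions of the index $t$.

## 3 Construction of the certificate

### 3.1 The scales of $F$ at the point $z$

We split the coordinates into groups, called *levels*. Start with $j=1$ in case (Q) and with $j=0$ in case (L). At the start, $I_j=\{1,\dots,n\}$ and $\iota_j$ is the identity.

Suppose we have $I_j\ne\emptyset$ and a linear map $\iota_j:R^{I_j}\to R^n$ that differs infinitesimally from the coordinate inclusion. Let $H_j,K_j$ be the pullbacks of $H,K$ under $\iota_j$, and let $q_j$ be the restriction of $\bar q$ to $\mathbb R^{I_j}$. Put $\rho_0=1$. For $j\ge1$ let $\rho_j$ be the largest absolute value of an entry of $K_j$.

If $\rho_j=0$, put $\bar K_j=0$ and $I_{j+1}=\emptyset$. Otherwise let $\bar K_j$ be the standard part of $K_j/\rho_j$, and define the real subspace

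$$W_j=\{\bar w:\ w\in R^{I_j}\text{ finite},\ H_j[w]=o(\rho_j^2)\}.$$

For finite $a,w$, expand the inequality $\nabla^2F(z+\lambda\rho_j\iota_ja)[\iota_jw]\ge0$. Taking small real $\lambda$ of both signs gives

$$K_j(a,w,w)=o(\rho_j)\quad\text{whenever}\quad H_j[w]=o(\rho_j^2). \tag{3.1}$$

Taking $\lambda=1$ gives, for $j\ge1$,

$$\rho_j^{-2}H_j[w]+\bar K_j(\bar a,\bar w,\bar w)+\nabla^2q_j(\bar a)[\bar w]\ge o(1). \tag{3.2}$$

In case (L) this uses $\rho_j=o(1)$, which follows inductively from Lemma 3.1 below.

For $j\ge1$ the form $q_j$ is convex and positive definite. In case (Q) this is clear. In case (L) we shall have $\mathbb R^{I_1}=W_0=\ker\bar H$, and on this space $\bar q(w)=\lim_{\lambda\to0}\lambda^{-4}\bar g(\bar z+\lambda w)$.

Call a level $j\geq1$ *radial* if $\bar K_j=\nabla^3q_j(\theta)$ for a real vector $\theta\ne0$. At such a level, multiply $\rho_j$ by a positive real number so that $q_j(\theta)=1/4$. With $a=-\theta$, inequality (3.2) becomes

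$$\rho_j^{-2}H_j[w]\ge\nabla^2q_j(\theta)[\bar w]+o(1). \tag{3.3}$$

Hence $\nabla^2q_j(\theta)$ and $\nabla q_j(\theta)=\frac13\nabla^2q_j(\theta)\theta$ annihilate $W_j$.

If $\rho_j>0$, make a real linear change of the coordinates in $I_j$ so that $W_j$ becomes a coordinate subspace $\mathbb R^{I_{j+1}}$. At a radial level, take $\theta$ as a basis vector, with index $r$, and take all other basis vectors in $\ker\nabla q_j(\theta)$. Then $\nabla q_j(\theta)=\theta$. The domain $\mathcal Y$ is transformed along with the coordinates.

Put $V_j=I_j\setminus I_{j+1}$. Superscripts $V$ and $I$ denote the blocks of a matrix that belong to $V_j$ and $I_{j+1}$. If $\rho_j>0$, define

$$L_j=(H_j^{VV})^{-1}H_j^{VI},\qquad E_j=\rho_j(H_j^{VV})^{-1/2},\qquad \iota_{j+1}w=\iota_j(-L_jw,w).$$

If $\rho_j=0$, put $E_j=0$; the matrix $L_j$ is then empty.

**Lemma 3.1** *If $\rho_j>0$, then $H_j^{VV}\succ0$, the matrix $E_j$ is finite, $L_j$ is infinitesimal, $H_{j+1}=o(\rho_j^2)$ and $\rho_{j+1}=o(\rho_j)$. Each monomial of $\bar K_j$ has degree at least two in the variables from $V_j$. The construction terminates.*

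**Proof.** Since $W_j\cap\mathbb R^{V_j}=0$, the least eigenvalue of $H_j^{VV}$ is not $o(\rho_j^2)$. This proves the first two claims.

Let $w$ be a basis vector of $W_j$. Taking linear combinations of lifts of a basis, we find an infinitesimal $v$ with $H_j[(v,w)]=o(\rho_j^2)$. Now

$$H_j[(v,w)]=H_j^{VV}[v+L_jw]+H_{j+1}[w],$$

so $L_jw=o(1)$ and $H_{j+1}[w]=o(\rho_j^2)$. The claims about $\rho_{j+1}$ and $\bar K_j$ follow from (3.1). For $j\ge1$ we have $\bar K_j\ne0$, and so $V_j\neq\emptyset$. ■

### 3.2 A quadratic form that represents $g$

Define the linear forms

$$\tilde e_j=e_{V_j}+L_je_{I_{j+1}},\qquad h_j(e)=(H_j^{VV})^{1/2}\tilde e_j .$$

Then $H[e]=\sum_j|h_j(e)|^2$ and $\rho_j\tilde e_j=E_jh_j(e)$. Let $m$ be the list of the polynomials $e_ie_l$ and the components of all $h_j(e)$. Call a polynomial *negligible* if it is a quadratic form in $m$ with infinitesimal coefficients. In case (L) these coefficients may be polynomials in $y$.

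We define real quadratic forms $\gamma_j$ in a symmetric matrix $M$ and vectors $h_j$. These variables stand for $ee'$ and $h_j(e)$. At level $j$ write $\nu=\bar E_jh_j$.

For a cubic $\varphi$ with monomials $e_ie_le_p$, $i,l\in V_j$, let $\varphi\langle\nu,M\rangle$ be obtained by replacing each monomial by $\nu_iM_{lp}$. For a quartic with monomials $e_ie_le_pe_s$, $i\in V_j$, let $\varphi\langle M\rangle$ be obtained by replacing each monomial by $M_{il}M_{ps}$. Any such ordering of the indices may be fixed.

At a non-radial level put

$$\gamma_j=\tfrac12|h_j|^2+\tfrac16\bar K_j\langle\nu,M\rangle+(q_j-q_{j+1})\langle M\rangle .$$

At a radial level write $q_j=\frac14e_r^4+e_r^2\varphi_2+e_r\varphi_3+\varphi_4$, with $\varphi_2,\varphi_3,\varphi_4$ independent of $e_r$. The form $\varphi_2$ is positive semidefinite and involves only variables from $V_j$. The form $\varphi_3$ is the part of $\bar K_j[e]/6$ that is free of $e_r$. With $\tilde\nu_i=\nu_i+M_{ri}$, put

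$$\begin{aligned}\gamma_j={}&\tfrac12\big(|h_j|^2-\nabla^2q_j(\theta)[\nu]\big)+\big(\tfrac32\nu_r^2+\nu_rM_{rr}+\tfrac14M_{rr}^2\big)\\&+\varphi_2(\tilde\nu)+\varphi_3\langle\tilde\nu,M\rangle+(\varphi_4-q_{j+1})\langle M\rangle .\end{aligned}\tag{3.4}$$

At every level, the substitution $M=ee'$, $\nu=\lambda e_{V_j}$ gives the identity

$$\gamma_j-\tfrac12|h_j|^2=\tfrac\lambda6\bar K_j[e]+q_j(e)-q_{j+1}(e). \tag{3.5}$$

For (3.4) this is the expansion of $q_j(e+\lambda\theta)$.

Put $\Gamma_j=\sum_{l\ge j}\gamma_l$. The difference $K_j[e_{I_j}]-K_{j+1}[e_{I_{j+1}}]$ equals $\rho_j$ times a finite cubic in $(\tilde e_j,e_{I_{j+1}})$. This cubic has standard part $\bar K_j$, and each of its monomials contains a component of $\tilde e_j$. Therefore Taylor's formula and (3.5), used with $\lambda=\rho_j$ and the vector $(\tilde e_j,e_{I_{j+1}})$, give

$$g=\Gamma^y(m)+\text{a negligible polynomial}. \tag{3.6}$$

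In case (Q), $\Gamma^y=\Gamma_1$. In case (L), $\Gamma^y$ is $\Gamma_0$ plus a quadratic form in $M$ that collects the terms of order at least five. The coefficients of the added form are real polynomials in $y$ that vanish at $\bar z$.

**Lemma 3.2** *In (a) and (b) let $j\ge1$ and $h_l=0$ for $l>j$. All coordinate indices run through $I_j$.*

*(a) If the level is not radial, $M=\varepsilon\varepsilon'$ and $\nu=\lambda\varepsilon_{V_j}$, then $\Gamma_j\ge\frac13q_j(\varepsilon)$.*

*(b) If the level is radial, $M_{il}=\alpha Y_iY_l$ for $i,l\ne r$, and $\tilde\nu_i=\alpha Y_rY_i$ for $i\in V_j\setminus\{r\}$, then $\Gamma_j\ge\frac1{12}M_{rr}^2+\frac13\alpha^2q_j(Y-Y_r\theta)$.*

*(c) Let $M_{il}=0$ for all $i\in V_j$, except possibly for $M_{rr}$ at a radial level. Then $\gamma_j\ge0$, and $\gamma_j\ge\frac1{12}M_{rr}^2$ at a radial level.*

**Proof.** (a) By (3.5), $\Gamma_j=\frac12|h_j|^2+\frac\lambda6\bar K_j[\varepsilon]+q_j(\varepsilon)$. If $\lambda=0$ or $\rho_j=0$, we are done. Otherwise put

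$$w=(E_jh_j/\lambda-L_j\varepsilon_{I_{j+1}},\ \varepsilon_{I_{j+1}}).$$

Then $\bar w=\varepsilon$ and $\rho_j^{-2}H_j[w]=|h_j|^2/\lambda^2+o(1)$. Inequality (3.2) with $a=\varepsilon/(3\lambda)$ gives $\frac12|h_j|^2+\frac\lambda6\bar K_j[\varepsilon]+\frac23q_j(\varepsilon)\ge0$.

(b) The first bracket of (3.4) is nonnegative, by (3.3) with $w=(E_jh_j,0)$. The second is at least $M_{rr}^2/12$. With $\varepsilon=Y-Y_r\theta$, the remaining terms of $\Gamma_j$ add up to $\alpha^2$ times

$$q_j(Y)-\tfrac14Y_r^4=\tfrac12\nabla^2q_j(Y_r\theta+\varepsilon/3)[\varepsilon]+\tfrac13q_j(\varepsilon).$$

(c) All terms with angle brackets vanish. The other terms are nonnegative, and the second bracket of (3.4) was estimated in (b). ■

### 3.3 A sufficient condition for membership in $\mathcal C$

Let $R_1$ be a real closed extension of the ordered field $k$. Put $R_2=R$ and $\mathcal A=R_1\otimes_kR_2$. Let $\mathcal O\subset\mathcal A$ be the ring generated by the finite elements of both factors. Let $\mathfrak m\subset\mathcal O$ be the ideal generated by their infinitesimal elements.

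For $y\in\mathcal Y(R_1)$, let $J\subset\mathcal A$ be the $\mathcal O$-module generated by the entries of $m(y)$. A *test* consists of such $R_1$ and $y$, together with an $\mathbb R$-linear map $\xi:J\to\mathbb R$ that vanishes on $\mathfrak mJ$.

**Lemma 3.3** *Let $\Psi^y$ be a real quadratic form, constant in case (Q) and polynomial in $y$ in case (L). Suppose that $\Psi^{\bar y}(\xi(m))\ge0$ for every test. Then $\Psi^y(m)+\epsilon|m|^2+p\in\mathcal C$ for every real $\epsilon>0$ and every negligible $p$.*

**Proof.** Each term of $p$ has the form $\pm\mu y^\beta m_am_b$ with an infinitesimal $\mu>0$, where $\beta=0$ in case (Q). For a large real $C$ we have $C|m|^2\pm y^\beta m_am_b\in\mathcal C$. Hence $\epsilon|m|^2+p\in\mathcal C$ for every real $\epsilon>0$, and we may assume $p=0$.

For a $k$-linear map $\zeta:R\to R$ and $y\in\mathcal Y(R)$, let $\zeta_y$ apply $\zeta$ to the coefficients of a polynomial and then evaluate at $y$. Given a finite set $\Pi$ of infinitesimals and a positive integer $N$, consider

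$$\Psi^y(\zeta_ym)+\tfrac\epsilon2|\zeta_ym|^2+N\sum_{\mu\in\Pi}|\zeta_y(\mu m)|^2. \tag{3.7}$$

Let $b$ be a $k$-basis of the span of the coefficients of $m$ and of the $\mu m$. Then (3.7) equals $\zeta(b)'G(y)\zeta(b)$ for a matrix $G$ over $k[y]$ with

$$b'Gb=\Psi^y(m)+\Big(\tfrac\epsilon2+N\sum\mu^2\Big)|m|^2 .$$

The vector $\zeta(b)$ is arbitrary. So it suffices to find one pair $(\Pi,N)$ for which (3.7) is always nonnegative.

Suppose there is none. For each pair choose $y,\zeta$ that make (3.7) negative, normalized by $|\zeta_ym|=1$. Then $|\zeta_y(\mu m)|^2\le C/N$ for $\mu\in\Pi$, with a fixed real $C$. Take the ultraproduct along an ultrafilter containing all tails of the directed set of pairs.

We obtain a field $R_1$, a point $y$, and a $k$-linear map $R\to R_1$. Extend this map $R_1$-linearly to $\zeta:\mathcal A\to R_1$. Then $|\zeta(m(y))|=1$, and $\zeta(\mu m(y))$ is infinitesimal for every infinitesimal $\mu\in R$. The standard part of $\zeta|_J$ is therefore a test with $\Psi^{\bar y}(\xi(m))\le-\epsilon/2$, a contradiction. ■

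### 3.4 Positivity of the forms $\Gamma_j$ on tests

Fix a test with $\xi\ne0$. Then $\mathcal O/\mathfrak m=\mathbb R$. Invert the elements of $1+\mathfrak m$ in $\mathcal O$, $\mathcal A$ and $J$, keeping the notation. This makes $\mathcal O$ a local ring and does not change $J/\mathfrak mJ$.

In this subsection the subscript $s=1,2$ refers to the field $R_s$, and $\Delta a=a_1-a_2$. A vector or matrix belongs to a module if all its entries do.

Let $G$ be a real Nash germ, and let $a_s$ be points over $R_s$ infinitesimally close to its base point. Then

$$G(a_1)-G(a_2)-\nabla G(a_2)'\Delta a\in(\Delta a)^2\mathcal O. \tag{3.8}$$

Indeed, $G$ is a regular function on an étale neighborhood of the base point [3, Chapter 8]. On the square of this neighborhood, the ideal of the diagonal is locally generated by the differences of the coordinates. So (3.8) holds in the local ring of the square, and this ring maps to $\mathcal O$.

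**Definition 3.1** *A configuration of level $j\ge1$ consists of an $\mathcal O$-module $J\subset\mathcal A$, a linear map $\xi:J\to\mathbb R$ vanishing on $\mathfrak mJ$, points $u_s\in R_s^{I_j}$, functions $G_s$, and $\kappa>0$ in $R_2$. With $d=\Delta u$, we require the following.*

1. *$\nabla^2G_2(u_2)=H_j/\kappa^2$ and $\nabla^3G_2(u_2)=K_j/\kappa$.*
2. *$J$ contains $dd'$ and $h_l(d)/\kappa$ for $l\ge j$. Their images under $\xi$ are denoted by $M$ and $h_l$.*
3. *One of two alternatives holds.*
   - *We are in case (Q), $j=1$, $\kappa=1$ and $G_1=G_2=F$.*
   - *$G_s=G(\cdot,\pi_s)$ for a real Nash germ $G$ at the origin, $u_s$ and $\pi_s$ are infinitesimal, and $\Delta\pi\in J$. The fourth-order Taylor polynomial of $G(\cdot,0)$ is $q_j$ plus an affine function.*

Choose a real $c_0\in(0,\frac1{12}]$ with $q_1(w)\ge3c_0\sum w_i^4$.

**Proposition 3.1** *Every configuration of level $j$ satisfies $\Gamma_j(M,h)\ge c_0\sum_{i\in I_j}M_{ii}^2$.*

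**Proof.** We use downward induction on $j$. Dividing $H$ by $\kappa^2$, and $K$ and all $\rho_l$ by $\kappa$, changes neither $\Gamma_j$ nor (3.1)–(3.3). So let $\kappa=1$. We omit the subscript $j$ from $H_j,K_j,\bar K_j,\rho_j,L_j$ and put $\tilde d=d_{V_j}+Ld_{I_{j+1}}$. Note that $\rho\tilde d\in J$ and $\xi(\rho\tilde d)=\nu$.

*Step 1. Centering.* The linear map $u\mapsto\nabla^3q_j(u)$ is injective. Fix a real left inverse $\Lambda$. Move the origin to the solution of $\Lambda\nabla^3G_s(u)=0$.

In the first alternative of Definition 3.1, this solution is defined over $k$, so $d$ is unchanged. In the second, it is a Nash function of $\pi_s$. By (3.8), $d$ changes by a vector in $J\cap\mathfrak m$. Since $d$ and $H$ are infinitesimal, $dd'$ and $h_l(d)$ change by elements of $\mathfrak mJ$. In both alternatives $(M,h)$ is preserved.

After dropping affine terms we have

$$G_s(u)=\tfrac12a_s[u]+\tfrac16b_s[u]+\sum_{|\beta|=4}u^\beta G_\beta(u,\pi_s),\qquad\Lambda b_s=0,$$

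with Nash germs $G_\beta$. In the first alternative they are independent of $u$, and $\pi_1=\pi_2$ lists the coefficients of $q-\bar q$.

Since $K=b_2+\nabla^3q_j(u_2)+o(|u_2|)$, the norms of $K$ and $(u_2,b_2)$ are finite multiples of each other. If $\rho=0$, then $d=u_1$ is a vector over $R_1$. Hence $M=\pm\varepsilon\varepsilon'$, and Lemma 3.2(a), applied to $\pm\xi$, finishes the proof.

Let $\rho>0$ and put $\sigma_2=\rho$. The vector $(u_2,b_2)/\sigma_2$ has a nonzero standard part $(\theta,\bar b)$, and $\bar K=\bar b+\nabla^3q_j(\theta)$. The level is radial exactly when $\bar b=0$, and then $\theta$ is the vector of subsection 3.1.

Let $\sigma_1$ be the norm of $(u_1,b_1)$, and put $\mathcal L=\sigma_1\mathcal O+\sigma_2\mathcal O$. In both alternatives,

$$d,\Delta b\in\mathcal L,\qquad\Delta a\in J,\qquad\mathcal L\,\Delta b\subset\mathfrak mJ,\qquad\mathcal L\,\Delta\pi\subset\mathfrak mJ. \tag{3.9}$$

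*Step 2. The case $\mathcal L^2\subset J$.* For $l>j$ the coefficients of $h_l(\cdot)$ are $o(\rho)$, so $h_l=0$. Put $\alpha=\xi(\sigma_1^2)$.

At a non-radial level, some entry of $b_2/\sigma_2$ is a unit. Hence $\sigma_2$ and the entries of $d$ are $\mathcal O$-multiples of $\sigma_1$ modulo the entries of $\Delta b$. By (3.9), $M=\alpha\varepsilon\varepsilon'$ and $\nu=\alpha\lambda\varepsilon_{V_j}$ for some real $\varepsilon,\lambda$. Apply Lemma 3.2(a) to $\pm\xi$.

At a radial level write $u_1=\sigma_1(Y+o(1))$ with $Y$ real. Modulo $\mathfrak m\mathcal L$ we have $d_i\equiv\sigma_1Y_i$ for $i\ne r$, and $d_r+\rho\equiv\sigma_1Y_r$. Apply Lemma 3.2(b).

From now on we assume $\mathcal L^2\not\subset J$.

*Step 3. Matching the two scales.* We claim that $\sigma_1\ne0$ and that the standard part of $(u_1,b_1)/\sigma_1$ is proportional to $(\theta,\bar b)$. Otherwise the entries of $d$ and $\Delta b$ would generate $\mathcal L$, and (3.9) would give $\mathcal L^2\subset J$.

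Multiply $\sigma_1$ by a nonzero real number so that the two standard parts coincide. Put

$$x_s=(v_s,w_s)=u_s/\sigma_s,\qquad\hat b_s=b_s/\sigma_s,\qquad\delta=\Delta\sigma,\qquad\tau=\sigma_2\delta,$$

where $v_s$ and $w_s$ are the parts in $V_j$ and $I_{j+1}$. Then

$$d=\sigma_2\Delta x+\delta x_1,\qquad\Delta x\in\mathfrak m. \tag{3.10}$$

We may still multiply each $\sigma_s$ by a factor $1+o(1)$. At a non-radial level, use this to make one entry of $\hat b_s$ equal to the same nonzero real number for $s=1,2$. Then (3.9) gives $\delta\mathcal L\subset\mathfrak mJ$.

At a radial level we keep this freedom until Step 5. There, (3.10) gives $\delta\in\tilde d_r\mathcal O+\sigma_2\mathfrak m$. Since $\tilde d_r^2$ and $\sigma_2\tilde d_r$ lie in $J$, it follows that

$$\delta\tilde d_r\in J,\qquad\delta^2\in J+\tau\mathfrak m,\qquad\tau\in J+\sigma_2^2\mathfrak m.$$

Put $J^+=J+\tau\mathcal O$ and $J^-=J+\tau\mathfrak m$. At either kind of level, these facts and (3.10) give

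$$\delta^2,\ \delta d,\ \sigma_2^2\Delta x\Delta x'\in J^-,\qquad\sigma_1^2-\sigma_2^2\in J^+,\qquad\sigma_1^2,\sigma_2^2\notin J^+. \tag{3.11}$$

For the last claim, suppose $\sigma_2^2\in J^+$. Then $\sigma_2^2\in J+\sigma_2^2\mathfrak m$, so $\sigma_2^2\in J$. This forces $\tau,\delta^2\in J$ and hence $\mathcal L^2\subset J$.

*Step 4. The rescaled functions.* Taylor's formula gives

$$a_2=H+\rho^2\big(\bar K(-\theta,\cdot,\cdot)+\nabla^2q_j(\theta)\big)+o(\rho^2).$$

By (3.2), any negative eigenvalue of $a_2$ is $o(\rho^2)$. Define

$$A_s=a_s^{VV}+\sigma_s^2\,\mathrm{Id},\qquad N_s=\sigma_s^2A_s^{-1},$$
$$Q_s=A_s^{-1}a_s^{VI},\qquad S_s=\sigma_s^{-2}\big(a_s^{II}-a_s^{IV}Q_s\big).$$

The matrix $N_2$ is finite and positive definite. From $a_2^{VI}=A_2L+O(\rho^2)$ we see that $Q_2$ is finite and that $\sigma_2^2S_2=H_{j+1}+O(\rho^2)$. So $S_2$ is finite as well.

We show that $N_1,Q_1,S_1$ exist and are finite. The congruences in this step are modulo $J^+$. We have $A_1\equiv A_2$. Let $p$ be a unit eigenvector of $A_1$ with eigenvalue $\lambda$. Then

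$$\lambda\,p'N_2p\equiv\sigma_1^2,\qquad\lambda\,p'Q_2\equiv p'a_1^{VI}.$$

If $\lambda=o(\sigma_1^2)$, the first congruence gives $\sigma_1^2\in J^+$, contrary to (3.11). Thus $A_1$ is invertible and $N_1$ is finite.

If $\lambda=o(\beta)$ for an entry $\beta$ of $p'a_1^{VI}$, the second congruence gives $\beta\in J^+$, and again $\sigma_1^2\in J^+$. Thus $Q_1$ is finite.

Subtracting the defining equations now gives $A_2\Delta N\equiv0$ and $A_2\Delta Q\equiv0$. Since $a_2^{IV}=Q_2'A_2$, we also get $\sigma_1^2S_1\equiv\sigma_2^2S_2\equiv\sigma_1^2S_2$. As before, (3.11) forces $S_1$ to be finite.

Let $\hat\pi_s$ list $N_s,Q_s,S_s,\hat b_s,\pi_s$, and also $\sigma_s$ in the second alternative of Definition 3.1. Using $N_2A_2=\sigma_2^2\,\mathrm{Id}$ and $\sigma_2^2\Delta\hat b=\sigma_2\Delta b-\tau\hat b_1$, we obtain

$$\sigma_2^2\Delta\hat\pi\in J^+. \tag{3.12}$$

By (3.11), no entry of $\Delta\hat\pi$ is a unit. So $\hat\pi_1$ and $\hat\pi_2$ have the same standard part.

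For $x=(v,w)$ we have

$$\sigma_s^{-4}G_s(\sigma_sx)=\tfrac12N_s^{-1}[v+Q_sw]+\Phi(x,\hat\pi_s),$$

where

$$\Phi=-\tfrac12|v|^2+\tfrac12S[w]+\tfrac16\hat b[x]+\sum_{|\beta|=4} x^\beta G_\beta(\sigma x,\pi)$$

is a real Nash germ at the common standard part of $(x_s,\hat\pi_s)$.

*Step 5. The inclusion $\tau\in J$.* Consider the Nash map $P=v+Qw+N\nabla_v\Phi$. Its values are

$$P_s=P(x_s,\hat\pi_s)=\sigma_s^{-1}A_s^{-1}\nabla_vG_s(u_s).$$

At $(x_2,\hat\pi_2)$ we have $\nabla_xP=Z\,(\mathrm{Id},L)$ with $Z=A_2^{-1}H^{VV}$. Both $Z$ and $Z^{-1}$ are finite, because $A_2-H^{VV}=O(\rho^2)$ and both matrices have inverses $O(\rho^{-2})$. Hence $\sigma_2\nabla_xP\,d=Z\sigma_2\tilde d\in J$. By (3.8) and (3.10)–(3.12),

$$\sigma_2^2\Delta P\equiv-\tau\,\nabla_xP\,x_1+\nabla_{\hat\pi}P\,\sigma_2^2\Delta\hat\pi\pmod{J^-}. \tag{3.13}$$

At a non-radial level we already know that $\tau\in J$. Let the level be radial. Then $w_s$ and $\hat b_s$ are infinitesimal. So is $\nabla_v\Phi(x_s,\hat\pi_s)$, because $\nabla q_j(\theta)=\theta$. Thus $\bar P_s=\theta$.

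Replacing $\sigma_s$ by $\lambda\sigma_s$ replaces $P_s$ by

$$\lambda^{-1}\big(\mathrm{Id}+(\lambda^2-1)N_s\big)^{-1}P_s .$$

The standard part of the $r$-th component has derivative $-(1+2\bar N_{rr})<0$ at $\lambda=1$. By the intermediate value theorem in $R_s$, some $\lambda=1+o(1)$ makes this component exactly $1$. We make this choice for $s=1,2$. All the preceding relations remain valid, and now $(\Delta P)_r=0$.

The derivatives of $P$ in $N$, $Q$ and $S$ are infinitesimal. The remaining entries of $\sigma_2^2\Delta\hat\pi$ lie in $J^-$. So the last term of (3.13) lies in $J^-$. Moreover, $\nabla_xP\,x_1\equiv(\mathrm{Id}+2\bar N)\theta$ modulo $\mathfrak m$. The $r$-th component of (3.13) therefore gives

$$(1+2\bar N_{rr})\,\tau\in J+\tau\mathfrak m,$$

whence $\tau\in J$.

At both kinds of level we now have

$$J^+=J,\qquad\delta\mathcal L\subset J,\qquad\sigma_2^2\Delta\hat\pi,\ \sigma_2^2\Delta P\in J. \tag{3.14}$$

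*Step 6. Passing to the next level.* Let $l\in I_j$, with $l\ne r$ if the level is radial. Then $\delta x_{1,l}\mathcal L\subset\mathfrak mJ$. For $i\in V_j$, formula (3.10) gives $d_l\tilde d_i\in\mathfrak mJ$, so $M_{il}=0$. By Lemma 3.2(c),

$$\gamma_j\ge c_0\sum_{i\in V_j}M_{ii}^2. \tag{3.15}$$

If $I_{j+1}=\emptyset$, the proof is complete.

Otherwise solve $P(v,w,\hat\pi)=p$ for $v$. This is possible because $\bar Z$ is invertible. Substituting the solution into $\frac12N[\nabla_v\Phi]+\Phi$ gives a Nash germ $G^*(w,\hat\pi,p)$. For the parameters $(\hat\pi_2,P_2)$, this germ is the critical value in $v$ of

$$\tfrac12N_2^{-1}[v+Q_2w-P_2]+\Phi,$$

which is $\sigma_2^{-4}G_2(\sigma_2x)$ up to an affine function. Write $\hat w=(-Lw,w)$. The Taylor terms of $G^*$ at $w_2$ of orders two, three and four are then

$$\frac{H_{j+1}[w]}{2\sigma_2^2},\qquad\frac{K_{j+1}[w]}{6\sigma_2},\qquad\frac{\nabla^4G_2(u_2)[\hat w]}{24}-\frac18(H^{VV})^{-1}\big[K(\cdot,\hat w,\hat w)_{V_j}\big]. \tag{3.16}$$

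By Lemma 3.1 and (3.1), their standard parts are $0$, $0$ and $q_{j+1}$.

Take the germ $G^*$, the points $w_s$ and the parameters $(\hat\pi_s,P_s)$, all shifted by their standard parts. Take $\kappa=\sigma_2$, the module $\sigma_2^{-2}J$ and the functional $\xi(\sigma_2^2\,\cdot)$. Conditions 1 and 3 of Definition 3.1 hold at level $j+1$, by (3.14) and (3.16).

Finally, $d_{I_{j+1}}=\sigma_2\Delta w+\delta w_1$ and $\delta w_1\mathcal L\subset\mathfrak mJ$. So condition 2 holds as well, with the same $M$ on $I_{j+1}$ and the same $h_l$ for $l>j$. The induction hypothesis and (3.15) complete the proof. ■

### 3.5 Proof of Theorem 2.2

We first show that, for some real $c_1>0$, every test satisfies

$$\Gamma^{\bar y}(M,h)\ge c_1\sum_iM_{ii}^2,\qquad\text{where }(M,h)=\xi(m). \tag{3.17}$$

In case (Q), a nonzero test is a configuration of level 1 with $u_1=y$ and $u_2=z$. So Proposition 3.1 applies.

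In case (L), suppose first that $\bar y\ne\bar z$. Then $J=\mathcal O$, and the left side of (3.17) is $\xi(1)^2\bar g(\bar y)$. For a unit vector $w$, the polynomial $\bar g(\bar z+\lambda w)=\sum g_i\lambda^i$ is nonnegative and nondecreasing for $\lambda\ge0$. By equivalence of norms on polynomials over $[0,\lambda]$, it is at least a constant times $\max_i|g_i|\lambda^i$. Condition (L) bounds $|g_2|+|g_4|$ away from zero, uniformly in $w$. Hence $\bar g(\bar y)\ge c_1|\bar y-\bar z|^4$ on $\mathcal Y$, which gives (3.17).

Suppose next that $\bar y=\bar z$. Then $e\in\mathfrak m$ and $\tilde e_0\in J$. So $M_{il}=0$ for $i\in V_0$, and $\gamma_0\ge0$.

If $I_1\ne\emptyset$, split the variables as $(v,w)$ according to $V_0$ and $I_1$. Let $G$ be the critical value in $v$ of $F(v,w)-p'v$. It is a Nash germ in $w$, $p$ and the coefficients of $F$. Take $p_1=\nabla_vF(y)$ and $p_2=\nabla_vF(z)$. Modulo the products $e_ie_l$ we have $\Delta p\equiv H^{VV}\tilde e_0$, so $\Delta p\in J$. The computation (3.16), with $\sigma_2=1$, shows that these data and the points $y_{I_1},z_{I_1}$ form a configuration of level 1. Proposition 3.1 gives (3.17).

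By (3.6), (3.17) and Lemma 3.3,

$$g-c_1\sum e_i^4+\epsilon|m|^2\in\mathcal C\qquad\text{for all real }\epsilon>0. \tag{3.18}$$

On the other hand, $\Gamma^y(0,h)=\frac12\sum|h_j|^2$. For a large real $C$ we therefore have $\Gamma^y+C|M|^2\ge\frac14(|M|^2+|h|^2)$ for all $(M,h)$ and all $y\in\mathcal Y$. Since $n\sum e_i^4-|e|^4$ is a sum of squares, Lemma 3.3 gives

$$g+Cn\sum e_i^4-\tfrac18|m|^2\in\mathcal C .$$

Multiply this by $c_1/(Cn)$ and add (3.18) with $\epsilon=c_1/(8Cn)$. The sum is a positive multiple of $g$. ■

## 4 The representation and the optimality criterion

### 4.1 Proof of Theorem 2.1

We may assume $X\neq\emptyset$. Put

$$D(x;z,t)=f(x,t)-f(z,t)-\nabla_xf(z,t)'(x-z),$$
$$\ell_{z,t}(x)=D(x;z,t)-f(x,t).$$

The function $\ell_{z,t}$ is affine and nonnegative on $X$, and $\ell_{x,t}(x)=-f(x,t)$.

In case (a) let $\mathcal Z=\mathbb R^n\times T$. In case (b) let $\mathcal Z$ be a compact neighborhood in $\mathbb R^n\times T$ of the set $\{(x,t):x\in X,\ t\in T_a(x)\}$, on which the derivative condition of Assumption 2.1 still holds. In both cases

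$$X=\{x:\ \ell_{z,t}(x)\ge0\ \text{ for all }(z,t)\in\mathcal Z\}. \tag{4.1}$$

In case (a) this is immediate. In case (b), if $x$ is close enough to $X$ and $f(x,t)>0$, then $(x,t)\in\mathcal Z$ by compactness. So the two convex sets in (4.1) agree near $X$, and hence everywhere.

Call a set $Z\subset\mathcal Z$ *good* if there are positive semidefinite matrices $\Omega(x)$ and $B(z,t)$ of one fixed size with

$$D(x;z,t)=\langle\Omega(x),B(z,t)\rangle,\qquad x\in X,\ (z,t)\in Z.$$

No regularity of $\Omega$ or $B$ is required. By taking direct sums, a finite union of good sets is good. We shall show that every ultrafilter $\mathcal U$ on $\mathcal Z$ contains a good set. It follows that $\mathcal Z$ is good, since otherwise the complements of the good sets would extend to an ultrafilter.

Let $R=\mathbb R^{\mathcal Z}/\mathcal U$, and let $(z,t)$ now denote the class of the identity map. Let $k$ be generated over $\mathbb R$ by all the roots $|t-\bar t|^{1/N}$. The polynomial $F=f(\cdot,t)\in k[x]$ is convex on $R^n$. We claim that $D(\cdot\,;z,t)\in\mathcal C$.

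In case (b) this is Theorem 2.2 in situation (L), with a ball $\mathcal Y\supset X$.

In case (a) we first normalize the quartic part $q$ of $F$. Since $q$ is a convex form, its zero set is the subspace $W=\{w:\partial_wq\equiv0\}$, which is defined over $k$. For $w\in W$, the function $\lambda\mapsto\nabla^2F(x+\lambda w)[a]$ is affine and nonnegative, hence constant. So the cubic part of $F$ is also invariant under $W$.

Completing squares in the variables of $W$ writes $F$ as the sum of a convex quadratic polynomial and a convex polynomial $F_0$ on $R^n/W$. Both are defined over $k$. The quadratic contributes a sum of squares to $D$. The quartic part $q_0$ of $F_0$ is positive definite.

By John's ellipsoid theorem, transferred to the real closure of $k$, there is an invertible matrix $U$ over that field with

$$|u|^4\le q_0(Uu)\le n^2|u|^4 .$$

The field $k$ is dense in its real closure, as one sees by truncating Puiseux series. So we can replace $U$ by a matrix $U(\mathrm{Id}+o(1))$ over $k$. In the new coordinates $F_0$ satisfies (Q), and Theorem 2.2 proves the claim.

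Thus

$$D(x;z,t)=b'G(x,\sigma)b, \tag{4.2}$$

where $b$ is a vector over $R$ and $\sigma=|t-\bar t|^{1/N}$. After moving denominators into $b$, the matrix $G$ is a real polynomial in $(x,\sigma)$.

If $t=\bar t$, the matrix $G$ does not involve $\sigma$. Otherwise $\sigma$ is a positive infinitesimal, and the condition "$G(\cdot,\sigma)\succeq0$ on $\mathcal Y$" is semialgebraic in $\sigma$. In either case this condition holds for all real $\sigma$ in some interval $[0,\sigma_0)$.

Substitute $\sigma=\sigma_0\omega^2/(1+\omega^2)$ and multiply by a power of $1+\omega^2$. For each $x\in X$ we obtain a matrix polynomial in $\omega$ that is positive semidefinite on $\mathbb R$. Its degree is at most some $2p$, independent of $x$. Every such matrix polynomial equals

$$(v\otimes\mathrm{Id})'\,\Omega\,(v\otimes\mathrm{Id}),\qquad v=(1,\omega,\dots,\omega^p)',$$

for some $\Omega\succeq0$ [5]. This defines $\Omega(x)$.

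Identity (4.2) consists of finitely many equalities between coefficients. It therefore holds pointwise on a set $Z\in\mathcal U$, on which we may also assume $\sigma<\sigma_0$. This set is good, with $B$ a positive multiple of $(v\otimes b)(v\otimes b)'$. Hence $\mathcal Z$ is good.

For $x\in X$, the Markov–Lukács theorem gives

$$-f(x,t)=s_0(t)+(t-t_*)(t^*-t)s_1(t),$$

where $s_0,s_1$ are sums of squares of bounded degree. Adjoin their Gram matrices to $\Omega(x)$, and the corresponding blocks to $B$. We obtain $\ell_{z,t}(x)=\langle\Omega(x),B(z,t)\rangle$ on $X\times\mathcal Z$, with both matrices positive semidefinite. Together with (4.1), this gives

$$X=\{x:\ \exists\,\Omega\succeq0\ \text{ such that }\ \ell_{z,t}(x)=\langle\Omega,B(z,t)\rangle\ \text{ for all }(z,t)\in\mathcal Z\}.$$

The equations are affine in the finite-dimensional variable $(x,\Omega)$, so finitely many of them imply the rest. ■

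### 4.2 Optimality criterion

**Theorem 4.1** *Let $X\ne\emptyset$, and let (a) or (b) of Theorem 2.1 hold. Then there are a vector $a$, a matrix $C$ and symmetric matrices $A_0\succ0,A_1,\dots,A_p$, depending only on the constraints, such that*

$$X=\Big\{a+Cw:\ A_0+\sum_iw_iA_i\succeq0\Big\}.$$

*A point $x^0\in X$ is optimal in problem (2.1) if and only if there is a matrix $Z\succeq0$ with*

$$C'\nabla c(x^0)=\big(\langle Z,A_i\rangle\big)_{i=1}^p,\qquad\langle Z,A_0\rangle=\nabla c(x^0)'(a-x^0).$$

*If $c$ is a convex polynomial of degree at most four, then problem (2.1) is equivalent to a linear SDP problem.*

**Proof.** Take the representation from Theorem 2.1. Restrict the spectrahedron to its affine hull, place the origin in its relative interior, and remove the common kernel of the matrices. This gives $A_0\succ0$.

The point $x^0$ is optimal exactly when it minimizes $\nabla c(x^0)'x$ over $X$. The latter is a strictly feasible SDP problem, and the criterion is its strong duality theorem.

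For the last statement, apply Theorem 2.1(a) also to the constraint $c(x)-\eta\le0$ and minimize $\eta$. ■

**Example 4.1.** Let $q$ be a convex, positive definite quartic form that is not a sum of squares [2, 14]. Consider the constraint

$$q(x_0+tx_1+\dots+t^dx_d)\le t^4(\eta_0+t\eta_1+\dots+t^d\eta_d),\qquad t\in[-1,1],$$

in the vectors $x_i$ and the numbers $\eta_i$.

Every feasible point has $x_0=0$. Thus $t=0$ is an immobile point of order three in the sense of [11], and the Slater condition fails. The feasible set is unbounded. The constraint is not sos-convex, because an sos-convex form is a sum of squares [9]. Nevertheless, Theorems 2.1 and 4.1 apply for every $d$.

## 5 Conclusion

A convex polynomial constraint of degree at most four in $x$, indexed by a compact interval, can be replaced exactly by one finite semidefinite system. The same holds in higher degree under Assumption 2.1. The system does not depend on the objective or on a candidate solution, and it gives an optimality criterion in the presence of immobile points.

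We have not decided whether Theorem 2.1 holds for all convex polynomial constraints of degree six or more. Our proof uses, at each scale, a positive definite quartic leading form, and such a form need not exist in that generality. The proof also relies on compactness arguments, so it gives neither a size bound nor an algorithm for constructing the representation.
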